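# An error bound and the optimal oracle complexity for set-valued pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudomonotone set-valued variational inequality is equivalent, through its dual gap function, to a convex program. We prove that it can also be solved with as few evaluations as a convex program. Let the feasible set be a compact convex subset of $R^n$ of diameter at most one. Let the mapping be pseudomonotone and upper semicontinuous, with nonempty compact convex values in the unit ball. We give a randomized method that always returns an $\varepsilon$-solution in the sense of Goldstein and uses $O(n\log(n/\varepsilon))$ evaluations in expectation. For $\varepsilon\le c/n$, with $c$ an absolute constant, this order is optimal. No monotonicity, modulus of continuity or resolvent is needed. The main tool is an error bound that locates an $\varepsilon$-solution near any convex set whose dual solution set is thin. Only evaluations are counted, not arithmetic operations.

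*Keywords:* Set-valued variational inequality; Pseudomonotone mapping; Dual gap function; Error bound; Oracle complexity

## 1. Introduction

In what follows, $K\subset R^n$ is nonempty, compact and convex, and $G:K\to 2^{R^n}$ is upper semicontinuous with nonempty compact convex values. We scale the data so that $\operatorname{diam}K\le1$ and $\|u\|\le1$ for all $u\in G(K)$. The problem is to

$$\text{find } x^*\in K \text{ and } u^*\in G(x^*) \text{ with } \langle u^*,y-x^*\rangle\ge0 \text{ for all } y\in K. \tag{1.1}$$

An *evaluation* at $x\in K$ returns one element of $G(x)$, chosen arbitrarily.

Gap functions turn (1.1) into an optimization problem. Building on Yamashita and Fukushima [2], Fan and Wang [1] studied the dual gap function

$$h(x)=\sup\{\langle v,x-y\rangle: y\in K,\ v\in G(y)\}. \tag{1.2}$$

For pseudomonotone $G$, they showed that (1.1) is equivalent to minimizing the Moreau–Yosida regularization of $h$, a smooth convex function. They need no Lipschitz condition. However, each value of $h$ depends on the whole graph of $G$. The equivalence therefore leaves open whether (1.1) is as easy as a convex program, which takes $\Theta(n\log(1/\varepsilon))$ evaluations at high accuracy [3–5].

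For monotone $G$, one can average the points of a cutting-plane method, as in Nemirovski, Onn and Rothblum [6]. The weights depend on the lengths of the returned vectors, about which pseudomonotonicity says nothing. Cutting-plane methods for pseudomonotone problems were developed under strengthened hypotheses in [7,8], and Konnov [9] gave convergent relaxation methods for set-valued problems with a dual solution. Assuming a dual solution exists, Anagnostides, Farina, Sandholm and Zhang [10] obtained a polynomial-time algorithm for single-valued Lipschitz mappings. Soleymani, Farina and Jaillet [11] treated set-valued mappings with $O(n\log(1/\varepsilon))$ calls to a resolvent, up to scaling parameters. Each such call solves another variational inequality.

We know of no earlier evaluation bound of optimal order for general set-valued pseudomonotone mappings. Here we prove one. A randomized method finds an $\varepsilon$-solution (Definition 2.2) with an expected number of

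$$O(n\log(n/\varepsilon))$$

evaluations. For $\varepsilon\le c/n$, this order cannot be improved even for subdifferentials of convex functions. The method uses only the directions of the returned vectors. We also give a deterministic method that costs one more factor of $\log(1/\varepsilon)$.

The difficulty is that cutting planes confine the solutions to a thin set, which need not be small. We solve the two problems restricted to either side of this set, and show that the segment joining their solutions passes near an $\varepsilon$-solution. We then search that segment at a total cost of the same order as one cutting-plane run.

Section 2 collects definitions and known facts. Section 3 proves the error bound. Sections 4 and 5 contain the reduction to a segment and the search along it. The complexity theorems are in Section 6.

## 2. Preliminaries

Let $B(x,s)$ denote a closed Euclidean ball. For $C\subset K$, put $C^s=K\cap(C+B(0,s))$. For a compact convex set $A$, let $r(A)$ be the largest radius of a ball contained in $A$.

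**Definition 2.1.** The mapping $G$ is *pseudomonotone* if, for all $x,y\in K$, $u\in G(x)$ and $v\in G(y)$,

$$\langle v,x-y\rangle\ge0\ \Longrightarrow\ \langle u,x-y\rangle\ge0.$$

From now on $G$ is assumed pseudomonotone. The next definition adapts Goldstein's notion of approximate stationarity [12].

**Definition 2.2.** Put $G_\varepsilon(x)=\operatorname{conv}G(K\cap B(x,\varepsilon))$. A point $x\in K$ is an *$\varepsilon$-solution* if

$$\min_{u\in G_\varepsilon(x)}\ \max_{y\in K}\ \langle u,x-y\rangle\le\varepsilon.$$

**Remark 2.1.** A point of $K$ within distance $s$ of an $\varepsilon$-solution is an $(\varepsilon+s)$-solution. By upper semicontinuity, cluster points of $\varepsilon$-solutions as $\varepsilon\to0$ solve (1.1).

If $x$ is an $\varepsilon$-solution, there are convex weights $\theta_i$, points $z_i\in K\cap B(x,\varepsilon)$ and $u_i\in G(z_i)$ with $\sum_i\theta_i\langle u_i,z_i-y\rangle\le2\varepsilon$ for all $y\in K$. This recovers the usual guarantees:

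(i) If $G$ is monotone, then $h(x)\le3\varepsilon$.

(ii) If $G=\partial F$ with $F$ convex and 1-Lipschitz, then $F(x)\le\min_KF+3\varepsilon$.

(iii) If $G$ is strongly monotone with respect to a solution $x^*$ with modulus $\mu$, as in [1], then $\|x-x^*\|\le\varepsilon+\sqrt{2\varepsilon/\mu}$.

In general, one cannot ask for a small value of $h$ or a small distance to an exact solution.

**Example 2.1.** Let $K=[-1/3,1/3]^2$ and $F(x)=\max\{\alpha|x_1-a|,|x_2-s|\}$, where $\alpha>0$. Choose $a=\pm1/4$ and $s\in[-1/4,1/4]$ uniformly and independently. Let $G(x)$ be the convex hull of the normalized gradients of the active affine pieces. Its elements are positive multiples of subgradients of $F$, so $G$ is pseudomonotone.

The solution is $(a,s)$, and $h(x)\ge|x_1-a|$. If $|x_2-s|>\alpha$, an evaluation returns $\operatorname{sign}(x_2-s)e_2$, which does not depend on $a$. For a method making $T$ evaluations, all answers have this form with probability at least $1-2^{T+2}\alpha$. Letting $\alpha\to0$, we see that no fixed $T$ guarantees $|x_1-a|<1/4$ with probability $2/3$.

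We need some standard facts from convex geometry.

**Lemma 2.1** ([13,14]). *Let $A\subset R^n$ be a convex body with centroid $c$.*

(i) *(John) $A$ contains an ellipsoid whose dilation by $n$ about its center contains $A$. Hence $A$ lies in a slab of width $2n\,r(A)$.*

(ii) *(Grünbaum) Each half-space with $c$ on its boundary contains at least $1/e$ of the volume of $A$.*

(iii) *We have $c-A\subset n(A-c)$. Hence $B(c,2r(A)/(n+1))\subset A$.*

(iv) *A slab of width $b$ contains at most the fraction $nb/(2\delta)$ of a ball of radius $\delta$.*

**Lemma 2.2** ([5, Section VI]). *There are absolute constants $c_0,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ there are a family of convex functions, 1-Lipschitz in the maximum norm, and a subgradient oracle for them. Every randomized method that finds a $\delta$-minimizer on $[-1,1]^n$ with probability at least $2/3$ needs at least $c_0n\log(1/\delta)$ expected queries on some member of the family.*

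Until Section 6 we assume

$$B(0,1/(2n))\subset K\subset B(0,1/2),\qquad 0<\varepsilon\le1/2. \tag{2.1}$$

If an evaluation returns $0$, we have an exact solution and stop. Otherwise the answer $g$ at $x$ defines the *cut* $\{y:\langle g,y-x\rangle\le0\}$.

A *central step* on a convex body $A\subset K$ evaluates $G$ at the centroid of $A$ and intersects $A$ with the cut. This multiplies the volume by at most $1-1/e$. Thus, for $0<s<1$, we have $r(A)<s$ after

$$N(s)=\lceil en\ln(1/s)\rceil \tag{2.2}$$

central steps.

## 3. Dual solution sets and an error bound

For $C\subset K$, define

$$M(C)=\{y\in K:\langle u,x-y\rangle\ge0\ \text{ for all }x\in C,\ u\in G(x)\}.$$

This compact convex set consists of the points where (1.2), with the supremum restricted to $C$, is nonpositive. It is contained in every cut made at a point of $C$. Put

$$m(C)=r(M(C)),\qquad m(x;\delta)=m(K\cap B(x,\delta)).$$

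For a nonempty compact convex set $D\subset K$, a *solution on $D$* means a solution of (1.1) with $D$ in place of $K$. One exists by Kakutani's theorem. By pseudomonotonicity, every solution on $D$ belongs to $M(D)$.

**Lemma 3.1.** *Let $0<\kappa,\delta\le1$. Let $\bar x$ be a solution on $D$, and suppose $C^\kappa\subset D$. Then*

$$m(C)\ge\tfrac12\kappa\delta\,m(\bar x;\delta).$$

**Proof.** Put $s=\delta/2$ and $t=\kappa s$. Take $y\in M(K\cap B(\bar x,\delta))$ and let $y'=(1-t)\bar x+ty$. It suffices to show that $y'\in M(C)$.

Fix $x\in C$ and put $z=(1-s)y'+sx$. Then $\|z-\bar x\|\le t+s\le\delta$. Moreover, $z$ is a convex combination of $\bar x$ and

$$x'=\frac{sx+(1-s)ty}{s+(1-s)t}.$$

Since $x'\in K$ and $\|x'-x\|\le t/s=\kappa$, we have $x'\in D$. Hence $z\in D$.

Take $v\in G(z)$. We have $\langle v,z-\bar x\rangle\ge0$ because $z\in D$, and $\langle v,z-y\rangle\ge0$ because $z\in B(\bar x,\delta)$. Therefore $\langle v,z-y'\rangle\ge0$.

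Both $z-y'$ and $x-z$ are positive multiples of $x-y'$. Thus $\langle v,x-z\rangle\ge0$, and pseudomonotonicity gives $\langle u,x-y'\rangle\ge0$ for every $u\in G(x)$. □

From now on, let

$$\eta=\frac{\varepsilon^3}{16n}.$$

**Theorem 3.1.** *Assume (2.1), and let $m(C)<\eta$. If $D\subset K$ is compact and convex and contains $C^\varepsilon$, then every solution on $D$ is an $\varepsilon$-solution of (1.1). In particular, the set $S_\varepsilon$ of $\varepsilon$-solutions satisfies*

$$d(x,S_\varepsilon)\le\varepsilon+\inf\{s>0:m(x;s)<\eta\},\qquad x\in K.$$

**Proof.** Suppose that a solution $\bar x$ on $D$ is not an $\varepsilon$-solution. The set $G_\varepsilon(\bar x)$ is compact and convex. By the minimax theorem, there is $y\in K$ with $\langle u,\bar x-y\rangle>\varepsilon$ for all $u\in G_\varepsilon(\bar x)$. Since $\|u\|\le1$, it follows that

$$y+\tfrac\varepsilon2(K-y)\subset M(K\cap B(\bar x,\varepsilon/2)).$$

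Hence $m(\bar x;\varepsilon/2)\ge\varepsilon/(4n)$. Lemma 3.1 with $\kappa=\varepsilon$ and $\delta=\varepsilon/2$ gives $m(C)\ge\eta$, a contradiction.

For the last assertion, take $C=K\cap B(x,s)$ and $D=C^\varepsilon$. □

The hypothesis can be certified by finitely many evaluations: it holds once the cuts made in $C$ leave no ball of radius $\eta$ in $K$.

Next we show that $m(x;\mu)$ is rarely very small at a random point. This will take the place of a continuity assumption.

**Lemma 3.2.** *Let $x$ be uniformly distributed in $B(c,R)\subset K$. Let $0<\gamma\le1$ and $\mu=\gamma^2R/(4n^3)$. Then*

$$\Pr\{G(x)\ne\{0\}\ \text{and}\ m(x;\mu)<\mu\}\le8\gamma.$$

**Proof.** Put $U=\{x\in K:G(x)\ne\{0\}\}$. Let $E$ be the set of pairs $(x,y)\in R^n\times K$ such that

$$\langle v,x-y\rangle\ge\mu\|v\|\quad\text{for some nonzero }v\in G(y).$$

The graph of $G$ is compact, so $U$ and $E$ are $\sigma$-compact and hence measurable. For $x\in K$, pseudomonotonicity gives

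$$(x,y)\in E\ \Longrightarrow\ y\in M(K\cap B(x,\mu)). \tag{3.1}$$

Let $\delta=\gamma R/n$, and let $\xi$ be uniform in $B(0,\delta)$ and independent of $x$. Put $p(x)=\Pr_\xi\{(x,x+\xi)\in E\}$.

If $x\in U$, then (3.1) confines $y$ to a half-space with $x$ on its boundary, so $p(x)\le1/2$. If $x\notin U$, then $x\in M(K)$, so $p(x)=0$.

For fixed $\xi$, the laws of $x$ and $x+\xi$ have total variation distance at most $1-(1-\delta/R)^n\le\gamma$. Therefore

$$\mathbb E\,p(x)\ge\Pr\{(x-\xi,x)\in E\}-\gamma.$$

For fixed $x\in U$, choose a nonzero $v\in G(x)$. By Lemma 2.1(iv), the inequality $\langle v,-\xi\rangle\ge\mu\|v\|$ has probability at least $1/2-n\mu/(2\delta)\ge1/2-\gamma$. Thus

$$\mathbb E\big[(\tfrac12-p(x))\mathbf 1_U(x)\big]\le2\gamma.$$

The integrand is nonnegative, so Markov's inequality gives $\Pr\{x\in U,\ p(x)<1/4\}\le8\gamma$.

Finally, suppose $p(x)\ge1/4$. By (3.1), the set $M(K\cap B(x,\mu))$ contains a quarter of the volume of $B(x,\delta)$. Lemma 2.1(i) and (iv) then give $m(x;\mu)\ge\delta/(4n^2)\ge\mu$. □

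The last lemma uses curvature to pass from thin sets to small sets.

**Lemma 3.3.** *Let $q:K\to R$ be 2-Lipschitz, with $q-b\|\cdot\|^2$ convex for some $0<b\le1$. Put $D=\{x\in K:q(x)\le0\}$. If $Q\subset K$ is compact and convex, $p,p'\in Q\cap D$ and $0<\theta\le1/2$, then*

$$r\big(Q\cap D\cap B(p,2\theta)\big)\ge\tfrac14b\theta\|p-p'\|^2\,r(Q).$$

**Proof.** Put $z=p+\theta(p'-p)$ and $\kappa=b\theta\|p-p'\|^2/4\le\theta$. Strong convexity gives

$$q(z)\le-b\theta(1-\theta)\|p-p'\|^2\le-2\kappa.$$

The set $z+\kappa(Q-z)$ lies in $Q\cap B(z,\kappa)$. It therefore lies in $D$ and in $B(p,2\theta)$. □

## 4. Reduction to a segment

We use the parameters

$$w=\frac\eta5,\qquad \rho=\frac wn,\qquad R=\frac{\rho}{(n+1)^2},\qquad \gamma=\frac1{48N(\rho)},$$

$$\mu=\frac{\gamma^2R}{4n^3},\qquad \zeta=\frac{w\rho}{4(n+1)},\qquad \nu=\frac{w\zeta^2\mu^2}{4}.$$

Each is bounded below by a fixed power of $\varepsilon/n$.

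**Algorithm 4.1.**

*Step 1.* Put $P=K$. While $r(P)\ge\rho$, evaluate $G$ at a uniformly random point of $B(c,R)$, where $c$ is the centroid of $P$, and intersect $P$ with the cut.

*Step 2.* By Lemma 2.1(i), choose an affine function $\lambda$ with $\|\nabla\lambda\|=1$ and $|\lambda|\le w$ on $P$. Put

$$D_\pm=\{x\in K:\ w\|x\|^2+3w\mp\lambda(x)\le0\}.$$

Discard either set if it has empty interior. Starting from each remaining set $D_\pm$, make $N(w\varepsilon^2\nu/8)$ central steps, and call the result $A_\pm$.

*Step 3.* If each of these sets $A_\pm$ has diameter at most $\varepsilon$, choose one point from each and return their convex hull $\Sigma$. Otherwise restart from Step 1.

Every interior point of $K$ with $\pm\lambda>4w$ is interior to $D_\pm$. Since $r(K)>4w$, at least one of the two sets is kept. Thus $\Sigma$ is a segment or a point.

**Lemma 4.1.** *Step 1 makes at most $3N(\rho)$ evaluations, all in $K$. It ends with $r(P)\ge\rho/(2(n+1))$.*

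**Proof.** Consider one iteration, with evaluation point $x$. Lemma 2.1(iii) gives $B(c,2\rho/(n+1))\subset P$. Hence $B(x,\rho/(n+1))\subset P$. The cut keeps half of this ball, which proves the bound on $r(P)$.

Also, $x=(nc+p)/(n+1)$ for some $p\in P$. The body $(nP+p)/(n+1)\subset P$ has centroid $x$ and volume at least $e^{-1}\operatorname{vol}P$. By Lemma 2.1(ii), the cut removes at least $e^{-2}\operatorname{vol}P$. There are therefore at most $\lceil e^2n\ln(1/\rho)\rceil\le3N(\rho)$ iterations. □

**Lemma 4.2.** *Each pass of Algorithm 4.1 leads to a restart with probability at most $1/2$.*

**Proof.** Let $x_i$ and $g_i$ be the points and answers of Step 1. Apply Lemma 3.2 conditionally at each iteration. With probability at least $1-24\gamma N(\rho)=1/2$, either we stop with a zero answer or

$$m(x_i;\mu)\ge\mu\quad\text{for all }i. \tag{4.1}$$

Assume (4.1) and suppose that $D_+$ is kept. The argument for $D_-$ is the same.

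Let $z$ be a solution on $(D_+)^w$. Then $\lambda(z)\ge2w$, so $d(z,P)\ge w$. Put

$$\theta=\max_i\frac{\langle g_i,z-x_i\rangle}{\|g_i\|}>0.$$

By Lemma 4.1, $P$ contains a ball $B(a,r_0)$ with $r_0=\rho/(2(n+1))$. The point $(r_0z+\theta a)/(r_0+\theta)$ satisfies every cut, so it lies in $P$. Its distance from $z$ is at most $\theta/r_0$. Hence $\theta\ge r_0w=2\zeta$.

Choose $i$ attaining the maximum. The point $x_i$ is a solution on

$$H=\{x\in K:\langle g_i,x-x_i\rangle\ge0\},$$

and $H\supset K\cap B(z,2\zeta)$. Apply Lemma 3.1 first to $x_i$ on $H$, and then to $z$ on $(D_+)^w$. This gives

$$m(z;\zeta)\ge\tfrac12\zeta\mu^2,\qquad m(D_+)\ge\tfrac12w\zeta\,m(z;\zeta)\ge\nu.$$

Write $A_+=Q\cap D_+$, where $Q$ is the intersection of $K$ with the cuts made in $D_+$ during Step 2. Since $Q\supset M(D_+)$, we have $r(Q)\ge\nu$. If $\operatorname{diam}A_+>\varepsilon$, Lemma 3.3 with $b=w$ and $\theta=1/2$ gives $r(A_+)\ge w\varepsilon^2\nu/8$. This contradicts (2.2). □

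**Proposition 4.1.** *Algorithm 4.1 uses $O(n\log(n/\varepsilon))$ evaluations in expectation. Whenever it returns $\Sigma$, there is a set $C\subset\Sigma^\varepsilon$ with $m(C)<\eta$.*

**Proof.** The count follows from Lemmas 4.1 and 4.2.

For each set $D_\pm$ that was kept, take a solution $x_\pm$ on it, with associated vector $u_\pm\in G(x_\pm)$. Let $C$ consist of these one or two points. Since $x_\pm\in M(D_\pm)\cap D_\pm\subset A_\pm$, we have $C\subset\Sigma^\varepsilon$.

If $u_\pm=0$, then $x_\pm\in M(K)\subset P$. This is impossible because $P\cap D_\pm=\emptyset$. Thus $u_\pm\ne0$, and $\langle u_\pm,y-x_\pm\rangle>0$ for every interior point $y$ of $D_\pm$. No such $y$ belongs to $M(C)$.

Every open ball in $M(C)$ therefore lies in $\{|\lambda|\le4w\}$. Hence $m(C)\le4w<\eta$. □

## 5. Search along the segment

Let $\Sigma$ be the output of Algorithm 4.1, and put

$$D=\{x\in K:\ d(x,\Sigma)+w\|x\|^2\le3\varepsilon\}.$$

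Then $\Sigma^{2\varepsilon}\subset D\subset\Sigma^{3\varepsilon}$. Fix a solution $\bar x$ on $D$, for use in the analysis only. By Proposition 4.1 and Theorem 3.1, it is an $\varepsilon$-solution.

Let $\ell$ be a linear function whose gradient is a unit vector parallel to $\Sigma$ (any unit vector if $\Sigma$ is a point). Put $\tau=\ell(\bar x)$. Note that

$$\|x-x'\|\le|\ell(x)-\ell(x')|+2s\qquad\text{for }x,x'\in\Sigma^s. \tag{5.1}$$

It remains to determine one coordinate. Bisection with a fresh cutting-plane run at every step would cost an extra logarithm. We avoid this by keeping separate records of the cuts made on the two sides of each test position.

All evaluations in this section are made in $D$, and only their cuts are used. At any moment, let $Q$ be the intersection of $K$ with all of them. For $t\in R$, let $Q_\pm(t)$ be the intersection of $K$ with the cuts made at points $x$ satisfying $\pm(\ell(x)-t)\ge0$. Put

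$$I=\ell(Q\cap D),\qquad A_\pm(t)=\{x\in Q_\pm(t)\cap D:\ \pm(\ell(x)-t)\ge0\}.$$

These sets shrink with time. The interval $I$ always contains $\tau$, because $\bar x\in M(D)$.

Call the side $\pm$ *thin at $t$* if $r(Q_\pm(t))<\eta$. Given $\Delta>0$, call the minus side *cleared* if $\min I\ge t-\Delta$, and the plus side *cleared* if $\max I\le t+\Delta$.

**Algorithm 5.1.** At level $k=0,1,2,\dots$, put $\Delta=\Delta_k=2^{-k}$. List the integer multiples $t$ of $\Delta$ within distance $3\Delta$ of the current interval $I$. Test each of them in turn by repeating the following steps.

(a) If $|I|\le\varepsilon$, stop and return any point of $Q\cap D$.

(b) If both sides are thin at $t$, stop and return any $x\in D$ with $\ell(x)=t$.

(c) If some side is cleared and is not thin at $t$, end the test of $t$.

(d) Otherwise, make a central step on $A_\pm(t)$ for each side that is not thin at $t$. The centroids are computed before the evaluations are made.

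**Lemma 5.1.** *Any point returned by Algorithm 5.1 is a $10\varepsilon$-solution.*

**Proof.** In case (a), the point is within $7\varepsilon$ of $\bar x$ by (5.1).

In case (b), let $C_\pm$ be the set of evaluation points with $\pm(\ell-t)\ge0$. Then $m(C_\pm)<\eta$. Both sets are nonempty because $r(K)>\eta$, so the required point $x$ exists. Put

$$E_\pm=\{y\in D^\varepsilon:\ \pm(\ell(y)-t)\ge-\varepsilon\}\supset(C_\pm)^\varepsilon.$$

Let $z$ be a solution on $E_+\cap E_-$, with associated vector $u$. We claim that $z$ is a solution on $E_+$ or on $E_-$. Otherwise there are $y_\pm\in E_\pm$ with $\langle u,y_\pm-z\rangle<0$. The segment $[y_-,y_+]$ lies in $D^\varepsilon=E_+\cup E_-$, so by connectedness it meets $E_+\cap E_-$. This contradicts the choice of $z$.

By Theorem 3.1, $z$ is an $\varepsilon$-solution. Finally, (5.1) with $s=4\varepsilon$ gives $\|x-z\|\le9\varepsilon$. □

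The connectedness argument just used is familiar from proofs of Sion's minimax theorem [15].

**Lemma 5.2.** *Algorithm 5.1 is well defined and stops after $O(n\log(n/\varepsilon))$ evaluations.*

**Proof.** We count executions of (d), called iterations. Each uses at most two evaluations.

*The levels.* If level $k$ is completed, then $|I|\le3\Delta_k$. Otherwise the interval $(\min I+\Delta_k,\max I-\Delta_k)$ would contain a listed position, whose test could not have ended by (c).

Thus $|I|\le6\Delta_k$ throughout level $k$. By (a), there are $O(\log(1/\varepsilon))$ levels, and $\Delta_k>\varepsilon/6$ in every iteration. Each position listed at level $k$ satisfies $|t-\tau|\le9\Delta_k$.

*A fixed position.* Suppose that a central step is made on $A_-(t)$. The minus side is then neither thin nor cleared. Choose $p,p'\in Q\cap D$ with

$$\ell(p)=\min I<t-\Delta_k,\qquad \ell(p')=\max I. \tag{5.2}$$

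Then $\|p-p'\|>\varepsilon$. Lemma 3.3, applied to $Q_-(t)$ with $b=w$ and $\theta=\Delta_k/2$, gives

$$r(A_-(t))\ge r_1:=w\varepsilon^3\eta/48. \tag{5.3}$$

The same holds on the plus side. Hence every central step is well defined. By (2.2), any fixed position $t$ receives at most $2N(r_1)$ iterations over all levels together. In particular, the algorithm stops.

*The total count.* By symmetry it suffices to count the tests with $t\le\tau$. At level $k$, their positions are among

$$t_{k,j}=(\lfloor\tau/\Delta_k\rfloor-j)\Delta_k,\qquad j=0,\dots,9.$$

Fix $j$. The sequence $t_{k,j}$ is nondecreasing in $k$. We split the iterations of its tests into two classes.

First consider the iterations in which the minus side is not thin. Put

$$W=\{x\in Q_-(t_{k,j})\cap D:\ \ell(x)\le\tau\}.$$

This set shrinks both within a test and from one test of the sequence to the next. With $t=t_{k,j}$ and $p$ as in (5.2), the inequality $\tau\le t+9\Delta_k$ gives

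$$p+\tfrac1{10}(W-p)\subset A_-(t)\subset W.$$

Suppose a test has $s\ge1$ iterations of this class. Let $W'$ and $W''$ be the values of $W$ just before the first and the last of them. Each iteration makes a central step on $A_-(t)$, so

$$\operatorname{vol}W''\le10^n(1-1/e)^{s-1}\operatorname{vol}W'.$$

Multiply these inequalities over the $J=O(\log(1/\varepsilon))$ tests concerned. The first $W'$ lies in the unit ball, and the last $W''$ contains a ball of radius $r_1$ by (5.3). Therefore

$$\sum s\le J+enJ\ln10+en\ln(1/r_1)=O(n\log(n/\varepsilon)).$$

Now consider the iterations in which the minus side is thin. Suppose the first occurs at position $t_0=t_{k_0,j}$. From then on, the minus side is thin at every $t\ge t_0$.

Let $k>k_0$ be the first level with $t_{k,j}>t_0$, if there is one. Then $\tau\ge t_0+2\Delta_{k+1}$, and so

$$t_0\le t_{k+1,2}\le\tau-2\Delta_{k+1}.$$

The position $t_{k+1,2}$ is within $3\Delta_{k+1}$ of $\tau$, so it is listed if level $k+1$ is reached. At this position the minus side is thin, and the plus side is never cleared because $\tau\in I$. Its test cannot end by (c). Hence the algorithm stops no later than level $k+1$.

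Iterations of the second class therefore occur at no more than three positions, namely $t_0$, $t_{k,j}$ and $t_{k+1,j}$. There are at most $6N(r_1)$ of them. Summing over $j$ completes the count. □

## 6. Oracle complexity

We now drop assumption (2.1).

**Theorem 6.1.** *Let $K\subset R^n$ be nonempty, compact and convex, with diameter at most one. Let $G$ be pseudomonotone and upper semicontinuous, with nonempty compact convex values in the unit ball. Let $0<\varepsilon\le1/2$.*

(i) *There is a randomized method that returns an $\varepsilon$-solution with probability one and uses $O(n\log(n/\varepsilon))$ evaluations in expectation. The implied constant is absolute. The method uses only whether each answer is zero and, if it is not, its direction.*

(ii) *There is an absolute constant $c>0$ such that, for $\varepsilon\le c/n$, every randomized method that finds an $\varepsilon$-solution of every such problem with probability at least $2/3$ needs $\Omega(n\log(1/\varepsilon))$ expected evaluations on some problem.*

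*Thus the randomized oracle complexity is $\Theta(n\log(1/\varepsilon))$ for $\varepsilon\le c/n$.*

**Proof.** (i) We may assume $d=\dim K\ge1$. By Lemma 2.1(i), we can write $K=x_0+TK'$, where $T:R^d\to R^n$ is linear and injective and

$$B(0,1/(2d))\subset K'\subset B(0,1/2).$$

Since $\operatorname{diam}K\le1$, we have $\|T\|\le d$. The mapping $G'(x')=d^{-1}T^{\top}G(x_0+Tx')$ satisfies all our assumptions on $K'$. If $x'$ is an $(\varepsilon/d)$-solution for $G'$, then $x_0+Tx'$ is an $\varepsilon$-solution for $G$.

Run Algorithms 4.1 and 5.1 for $G'$ with tolerance $\varepsilon/(10d)$. Proposition 4.1 and Lemmas 5.1 and 5.2 give the result.

(ii) Put $a=1/(2\sqrt n)$ and $K=[-a,a]^n$. Regard each function $F_0$ from Lemma 2.2 as a 1-Lipschitz convex function on $R^n$. Let $F(x)=aF_0(x/a)$ and $G=\partial F$. These data satisfy the hypotheses.

By Remark 2.1(ii), an $\varepsilon$-solution yields a $6\sqrt n\,\varepsilon$-minimizer of $F_0$. Lemma 2.2 gives the lower bound $c_0n\log(1/(6\sqrt n\,\varepsilon))$. For $\varepsilon\le c/n$ with $c$ small enough, this is $\Omega(n\log(1/\varepsilon))$. □

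The error bound also gives a nearly optimal method without randomization.

**Theorem 6.2.** *Under the assumptions of Theorem 6.1, a deterministic method finds an $\varepsilon$-solution with $O(n\log(n/\varepsilon)\log(1/\varepsilon))$ evaluations when (2.1) holds or $\varepsilon\le1/n$, and with $O(n\log^2(n/\varepsilon))$ evaluations in general.*

**Proof.** Assume (2.1) first. We maintain a set $D$, which is the intersection of $K$ with a ball centered in $K$, a point $c\in D$ and a radius $s$. The invariant is that some solution $\bar x$ on $D$ is an $\varepsilon$-solution and satisfies $\|\bar x-c\|\le s$. Start with $D=K$, $c=0$ and $s=1$.

While $s>4\varepsilon$, put $C=D\cap B(c,s/2)$. Make central steps from $C$ until $r(Q\cap C)<s^3\eta/40$, where $Q$ is the intersection of $K$ with the cuts of this round.

If $r(Q)<\eta$, then $m(C)<\eta$. Replace $D$ by $K\cap B(c,s/2+\varepsilon)$ and $s$ by $0.97s$. Theorem 3.1 shows that the invariant holds.

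Otherwise let $p$ be the projection of $c$ onto $Q\cap D$, a set that contains $\bar x$. Suppose that $\|\bar x-p\|>0.97s$. The projection inequality gives

$$\|p-c\|^2\le s^2-\|\bar x-p\|^2<s^2/16.$$

Lemma 3.3 with $b=1$, $p'=\bar x$ and $\theta=s/8$ then gives $r(Q\cap C)\ge s^3\eta/40$, a contradiction. We may therefore replace $c$ by $p$ and $s$ by $0.97s$.

There are $O(\log(1/\varepsilon))$ rounds, each with $O(n\log(n/\varepsilon))$ evaluations. The final point $c$ is a $5\varepsilon$-solution, so it suffices to run the method with tolerance $\varepsilon/5$.

In general, change variables as in Theorem 6.1 and use tolerance $\varepsilon/(5d)$. This gives $O(n\log^2(n/\varepsilon))$ evaluations, which is the first bound when $\varepsilon\le1/n$. □

**Remark 6.1.** As in the center-of-gravity method, we count evaluations of $G$ only. Centroids, inradii and projections are computed for explicitly known convex sets, and we have not bounded the arithmetic cost of doing so. We also leave open whether the order in Theorem 6.1 can be attained deterministically.
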